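\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\title{A Short Convergence Proof for Buffered Asynchronous SGD\\ in Byzantine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine learning~(BL) studies distributed training in which some workers fail or attack. Buffered asynchronous SGD~(BASGD), due to Yang and Li, is an asynchronous BL method whose main convergence theorem covers every $q$-Byzantine Robust aggregation function. The existing proof goes through densities of order statistics, Stirling's approximation, and separate bounds on the second moment and the bias of the aggregate. In this paper, we prove the theorem by a counting inequality, one induction and the usual descent step. The proof takes about a page and gives a stronger bound, which has no dimension factor and whose delay term vanishes as the number of iterations grows.
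\end{abstract}

\noindent\textbf{Keywords:} Byzantine learning, asynchronous SGD, robust aggregation, convergence analysis

\section{Introduction}

Training on many machines is now routine, and in settings such as federated learning the server cannot vouch for those machines. \emph{Byzantine learning}~(BL) asks for methods that still work when some workers send arbitrary messages.

Synchronous BL methods typically replace the average of the gradients with a robust aggregate, such as the coordinate-wise median or trimmed mean~\citep{yin2018}. Their analysis is well understood. \citet{xie2018} bound the mean squared error of the trimmed mean with no dimension factor, and turn any such bound into a convergence guarantee. \citet{allouah2023} prove deterministic error bounds for several aggregation rules. \citet{gaucher2026} use bounds of this kind to treat BL as optimization with inexact gradients. In these results, all loyal gradients are computed at the same parameter.

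Asynchronous BL methods must also cope with stale gradients. Buffered asynchronous SGD~(BASGD) collects the arriving gradients in buffers and aggregates the buffers~\citep{yang2021,yang2023}. Its main theorem holds for every $q$-Byzantine Robust~($q$-BR) aggregation function.\footnote{This is the first theorem in Section~4 of arXiv:2003.00937. All our comparisons refer to that text.} Later analyses, such as those of \citet{dahan2024} and \citet{otsuka2026}, concern other algorithms, and the only proof of this theorem that we know is the one by Yang and Li. It has five stages: an integral estimate for order statistics, a Stirling bound on the resulting constant, a second-moment lemma, a bias lemma, and a descent argument.

In this paper, we replace the first four stages with two lemmas of a few lines each. The idea is to follow only one quantity, the mean squared distance from the aggregate to the \emph{current} gradient. Our contributions are these:
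\begin{itemize}
\item We give a self-contained proof of the main theorem of BASGD. It needs no distributional facts about order statistics and no independence between buffers.
\item The proof gives a stronger bound with explicit constants. The dimension does not appear, and delay leaves no lasting error.
\item A similar induction gives a joint short proof of the other two theorems of Yang and Li, which concern effective aggregation functions.
\end{itemize}

Several ingredients are known. Lemma~\ref{lem:count} is Markov's inequality applied in each coordinate. It is a variant, for the whole $q$-BR class and an arbitrary center, of estimates by \citet[Lemma~2 and Theorem~1]{xie2018} and \citet{allouah2023}. The descent step is the standard one behind \citet[Theorem~4]{xie2018}. Bounding staleness by the intervening steps is also standard~\citep{lian2015}, and Yang and Li bound those steps by induction in their other two theorems. What we add is the observation that, unless the desired bound is trivial, the error bound itself controls the steps and so propagates by induction (Lemma~\ref{lem:error}).

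\section{Preliminary}

This section recalls the setting of Yang and Li and fixes notation.

\subsection{Distributed Learning Framework}

A server and $m$ workers cooperate to minimize
\[
F(\w)=\frac1n\sum_{i=1}^n f(\w;z_i),\qquad \w\in\R^d .
\]
The instances $z_i$ are divided among the workers. The server starts from a fixed $\w^0$, and $\w^t$ is its parameter after $t$ updates. On receiving $\w^{t'}$, a worker draws one of its instances $z_i$, independently of the past, and returns $\nabla f(\w^{t'};z_i)$. If this gradient arrives at iteration $t$, its \emph{delay} is $t-t'$. A worker is \emph{heavily delayed} at iteration $t$ if it delivers a gradient with delay greater than $\tau_{max}$ during that iteration.

For a random vector $X$, we write $\rms{X}=(\E\|X\|^2)^{1/2}$. This is the $L^2$ norm, so it obeys the triangle inequality.

\subsection{Byzantine Worker}

A worker is \emph{loyal} at iteration $t$ if the messages received from it in that iteration are as prescribed, and \emph{Byzantine} otherwise. A Byzantine message is an arbitrary vector, which may depend on everything computed so far by any worker.

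The \emph{schedule} consists of the order of arrivals, the buffer assignments, and the identities of the Byzantine workers at each iteration. It is arbitrary but non-random; a random schedule that is independent of the samples is covered by conditioning on it. This convention is implicit in the work of Yang and Li, whose bound contains the buffer counts outside any expectation and whose proof applies the variance assumption to each stored loyal gradient. \citet{dahan2024} state a corresponding condition explicitly.

\section{Buffered Asynchronous SGD}

We describe the parts of BASGD that the analysis needs. The method and both definitions are due to Yang and Li.

\subsection{Buffer}

The server keeps $B$ buffers, and a mapping table assigns each worker to one of them. An arriving gradient goes into the buffer of its sender, who is sent the latest parameter at once. At iteration $t$, let $N_b^t$ be the number of gradients in buffer $b$, and let $\h_b$ be their average. As soon as no buffer is empty, the server sets
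\[
\G^t=Aggr([\h_1,\ldots,\h_B]),\qquad \w^{t+1}=\w^t-\eta\,\G^t,
\]
and empties the buffers. It also empties them whenever it changes the mapping table. Hence each worker contributes to at most one of the buffers that form $\G^t$.

Suppose that at most $r$ workers are Byzantine or heavily delayed at iteration $t$. Then we can fix a set $\HM^t$ of exactly $B-r$ buffers that hold only loyal gradients with delay at most $\tau_{max}$. We call these buffers \emph{clean}.

\subsection{Aggregation Function}

\begin{definition}[$q$-Byzantine Robust]\label{def:qbr}
Let $q$ be an integer with $0<q<B/2$. The function $Aggr(\cdot)$ is \emph{$q$-BR} if, for all inputs, its output $\G=Aggr([\h_1,\ldots,\h_B])$ has two properties:
\begin{itemize}
\item[(a)] adding one vector to all inputs adds that vector to $\G$;
\item[(b)] $\min_{b\in\mathcal S}h_{bj}\le G_j\le\max_{b\in\mathcal S}h_{bj}$ for each coordinate $j$ and each $\mathcal S\subset[B]$ of size $B-q$.
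\end{itemize}
\end{definition}

The coordinate-wise median and trimmed mean are the usual examples. We use only property~(b).

The rest of this section is needed only for Theorem~\ref{thm:eff}. In the momentum variant BASGDm, a worker sends $\mu\bu+(1-\mu)\nabla f(\w^{t'};z_i)$, where $\bu$ is its previous message (initially zero) and $0\le\mu<1$. BASGD is the case $\mu=0$. Let $\G_{syn}^t$ be the aggregate obtained when $\w^{t'}$ is replaced by $\w^t$ in every message of every clean buffer, with $\bu$ and $z_i$ unchanged.

\begin{definition}[Effective aggregation function]\label{def:eff}
$Aggr(\cdot)$ is \emph{stable} if
\[
\|Aggr([\h_1,\ldots,\h_B])-Aggr([\h_1',\ldots,\h_B'])\|^2\le\sum_{b=1}^B\|\h_b-\h_b'\|^2
\]
for all inputs. It is \emph{$(A_1,A_2)$-effective} if it is stable and, for all $t$,
\[
\E[\nabla F(\w^t)^\top\G_{syn}^t\mid\w^t]\ge\|\nabla F(\w^t)\|^2-A_1,
\qquad
\E[\|\G_{syn}^t\|^2\mid\w^t]\le A_2^2 .
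\]
\end{definition}

Yang and Li phrase the last two conditions for runs without delay. We have stated them for the vector $\G_{syn}^t$ to which their proofs apply them.

\section{Convergence}

We now state the results, and prove them in Appendix~\ref{app}. Throughout, at most $r$ workers are Byzantine or heavily delayed at each iteration, and the five assumptions of Yang and Li hold for all $\w,\w'\in\R^d$. In Assumptions~\ref{as:bias} and~\ref{as:var}, $z_i$ is the instance drawn by any given loyal worker.

\begin{assumption}[Lower bound]\label{as:low}
$F(\w)\ge F^*$.
\end{assumption}
\begin{assumption}[Bounded bias]\label{as:bias}
$\|\E[\nabla f(\w;z_i)]-\nabla F(\w)\|\le\kappa$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:grad}
$\|\nabla F(\w)\|\le D$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
$\E\|\nabla f(\w;z_i)-\E[\nabla f(\w;z_i)]\|^2\le\sigma^2$.
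\end{assumption}
\begin{assumption}[$L$-smoothness]\label{as:smooth}
$\|\nabla F(\w)-\nabla F(\w')\|\le L\|\w-\w'\|$.
\end{assumption}

The quantity to be bounded is $S_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w^t)\|^2$. For $r\le q$, put
\[
K=\frac{B-r}{q-r+1},\qquad
\rho=\sqrt K\,\bigl(\sigma+\kappa+2\eta L\tau_{max}D\bigr).
\]

\begin{lemma}\label{lem:count}
Let $Aggr(\cdot)$ be $q$-BR with $r\le q$, and let $\G=Aggr([\h_1,\ldots,\h_B])$. For every $\HM\subseteq[B]$ of size $B-r$ and every $\bv\in\R^d$,
\[
\|\G-\bv\|^2\le\frac1{q-r+1}\sum_{b\in\HM}\|\h_b-\bv\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:error}
In BASGD, let $Aggr(\cdot)$ be $q$-BR with $r\le q$. If $\rho\le D$, then $\rms{\G^t-\nabla F(\w^t)}\le\rho$ for all $t$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
In BASGD, let $Aggr(\cdot)$ be $q$-BR with $r\le q$. For all $0<\eta\le1/L$ and $T\ge1$,
\begin{equation}\label{eq:sharp}
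S_T\le\frac{2[F(\w^0)-F^*]}{\eta T}+\min\{\rho,D\}^2 .
\end{equation}
\end{theorem}

Weakening this bound gives the main theorem of Yang and Li. Let $N^{(t)}$ be the $(q+1)$-th smallest of $N_1^t,\ldots,N_B^t$, and let $\tilde D=\frac1T\sum_{t=0}^{T-1}(D^2+\sigma^2/N^{(t)})^{1/2}$.

\begin{theorem}[Main theorem of Yang and Li]\label{thm:main}
In BASGD, let $Aggr(\cdot)$ be $q$-BR with $r\le q$. Let $B\le\beta r$ and $\eta=c/(L\sqrt T)\le1$, where $\beta,c>0$. Then, with implied constants that depend only on $\beta$ and $c$,
\begin{align}
S_T\le{}&O\!\left(\frac{L[F(\w^0)-F^*]}{T^{1/2}}\right)
+O\!\left(\frac{rd\tilde D}{T^{1/2}(q-r+1)^{1/2}}\right)
+O\!\left(\frac{rDd\sigma}{(q-r+1)^{1/2}}\right)\nonumber\\
&+O\!\left(\frac{rDd\kappa}{(q-r+1)^{1/2}}\right)
+O\!\left(\frac{r^{3/2}LD\tilde Dd^{3/2}\tau_{max}}{(q-r+1)^{3/4}}\right).\label{eq:main}
\end{align}
\end{theorem}

\begin{remark}\label{rem:eta}
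The constants $\beta$ and $c$ spell out the original hypotheses $B=O(r)$ and $\eta=O(1/(L\sqrt T))$. The latter means exact order, as the first term of~\eqref{eq:main} requires. The condition $\eta\le1$ holds for all large $T$, and it loses nothing from the original result. The proof of the bias lemma of Yang and Li uses it tacitly, by omitting the factor $\eta$ from $\w^{t'}-\w^t=\eta\sum_{s=t'}^{t-1}\G^s$. With no bound on $\eta$, inequality~\eqref{eq:main} is false (Appendix~\ref{app:eta}). If its last term is multiplied by $\eta$, our proof gives it for every $T\ge1$.
\end{remark}

Theorem~\ref{thm:sharp} says more than Theorem~\ref{thm:main}. It allows $r=0$ and does not need $B=O(r)$. With $\eta=1/(L\sqrt T)$ it yields, for every $T\ge1$,
\[
S_T\le\frac{2L[F(\w^0)-F^*]}{\sqrt T}+\frac{8K\tau_{max}^2D^2}{T}+2K(\sigma+\kappa)^2 .
\]
There is no factor $d$ here, and the delay term decays like $1/T$, whereas the delay term in~\eqref{eq:main} does not decay. In particular, $S_T\to0$ when $\sigma=\kappa=0$, for any fixed $\tau_{max}$ and any attack.

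We turn to the other two theorems of Yang and Li. Their proofs apply Assumption~\ref{as:smooth} to the individual losses, so we list this as a hypothesis. Theorems~\ref{thm:sharp} and~\ref{thm:main} do not use it.

\begin{theorem}\label{thm:eff}
In BASGD or BASGDm, let $Aggr(\cdot)$ be $(A_1,A_2)$-effective and let each $f(\cdot\,;z_i)$ be $L$-smooth. Put $\theta=\eta L\tau_{max}(1-\mu)\sqrt{B-r}$. If $2\theta^2<1$, then
\[
S_T\le\frac{F(\w^0)-F^*}{\eta T}+4\theta DA_2+8\eta LA_2^2+A_1 .
\]
\end{theorem}

For $\eta=c/\sqrt{LT}$ and $B=O(r)$, this is their bound for BASGD ($\mu=0$) and for BASGDm, without the term of order $T^{-3/2}$.

\section{Conclusion}

The convergence of BASGD rests on two facts. A $q$-BR aggregate is, up to the factor $\sqrt K$, as close to any vector as the clean buffers are in root mean square. An aggregate that is close to the gradient makes a short step, which keeps the later clean buffers close to the gradient. Together with the descent step, these facts prove the main theorem of Yang and Li, and they remove its dimension factors and its lasting delay error.

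\appendix
\section{Proof Details}\label{app}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Fix a coordinate $j$. The interval $I=\{x\in\R:|x-v_j|<|G_j-v_j|\}$ does not contain $G_j$. By Definition~\ref{def:qbr}(b), at most $B-q-1$ indices $b$ therefore have $h_{bj}\in I$. So at least $(B-r)-(B-q-1)=q-r+1$ indices $b\in\HM$ have $h_{bj}\notin I$, which gives
\[
(q-r+1)(G_j-v_j)^2\le\sum_{b\in\HM}(h_{bj}-v_j)^2 .
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}
\begin{proof}
We use induction on $t$. Suppose that the claim holds for all $s<t$, which is vacuous for $t=0$. By Assumption~\ref{as:grad}, $\rms{\G^s}\le D+\rho\le2D$ for all $s<t$.

Let $\g=\nabla f(\w^{t'};z_i)$ lie in a clean buffer at iteration $t$, so that $0\le t-t'\le\tau_{max}$. The instance $z_i$ is independent of $\w^{t'}$. Hence Assumptions~\ref{as:bias}, \ref{as:var} and~\ref{as:smooth} give
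\begin{align*}
\rms{\g-\nabla F(\w^t)}
&\le\rms{\g-\nabla F(\w^{t'})}+L\rms{\w^{t'}-\w^t}\\
&\le\sigma+\kappa+\eta L\sum_{s=t'}^{t-1}\rms{\G^s}
\;\le\;\sigma+\kappa+2\eta L\tau_{max}D=\frac{\rho}{\sqrt K}.
\end{align*}
Each $\h_b$ with $b\in\HM^t$ is an average of such gradients, so it obeys the same bound by the triangle inequality. Apply Lemma~\ref{lem:count} to each outcome, with $\HM=\HM^t$ and $\bv=\nabla F(\w^t)$, and take expectations:
\[
\E\|\G^t-\nabla F(\w^t)\|^2\le\frac{B-r}{q-r+1}\cdot\frac{\rho^2}{K}=\rho^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
If $\rho>D$, the claim follows from $S_T\le D^2$. Let $\rho\le D$. By Assumption~\ref{as:smooth} and $\eta L\le1$,
\begin{align*}
F(\w^{t+1})-F(\w^t)
&\le-\eta\nabla F(\w^t)^\top\G^t+\frac\eta2\|\G^t\|^2\\
&=\frac\eta2\|\G^t-\nabla F(\w^t)\|^2-\frac\eta2\|\nabla F(\w^t)\|^2 .
\end{align*}
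Sum over $t<T$, use $F(\w^T)\ge F^*$, and take expectations. Lemma~\ref{lem:error} then gives $F^*-F(\w^0)\le\frac{\eta T}2(\rho^2-S_T)$, which is~\eqref{eq:sharp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $T\ge c^2$, which is automatic if $c\le1$. Then $\eta\le1/L$. Since $\min\{\rho,D\}^2\le D\rho$, inequality~\eqref{eq:sharp} gives
\[
S_T\le\frac{2L[F(\w^0)-F^*]}{c\sqrt T}+\sqrt K\,D(\sigma+\kappa)+2\eta\sqrt K\,LD^2\tau_{max}.
\]
From $q+1\le B\le\beta r$ we get $r\ge1$ and $1\le K\le\beta r/(q-r+1)$. Hence
\[
\sqrt K\le\frac{\beta^{1/2}\,rd}{(q-r+1)^{1/2}}
\qquad\text{and}\qquad
\sqrt K\le K^{3/4}\le\frac{\beta^{3/4}\,r^{3/2}d^{3/2}}{(q-r+1)^{3/4}} .
\]
Use the first estimate in the middle term. Use the second in the last term, together with $D\le\tilde D$ and $\eta\le1$. This gives~\eqref{eq:main}, even without its second term.

For completeness, consider the finitely many values $T<c^2$. It suffices to obtain~\eqref{eq:sharp} up to a factor depending on $c$, and we may again assume $\rho\le D$. Put $a_t=\rms{\nabla F(\w^t)}+\rho$. Lemma~\ref{lem:error} gives $\rms{\G^t}\le a_t$, so $a_{t+1}\le a_t+\eta La_t\le(1+c)a_t$. Moreover, $F^*\le F(\w^0-\nabla F(\w^0)/L)\le F(\w^0)-\|\nabla F(\w^0)\|^2/(2L)$. Thus
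\[
S_T\le(1+c)^{2c^2}a_0^2\le(1+c)^{2c^2}\bigl(4L[F(\w^0)-F^*]+2\rho^2\bigr),
\]
which is enough because $L\le c^2/(\eta T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}
\begin{proof}
Suppose that $\rms{\G^s}\le4A_2$ for all $s<t$. Replacing $\w^{t'}$ by $\w^t$ moves a message in a clean buffer, in the norm $\rms{\cdot}$, by at most
\[
(1-\mu)L\rms{\w^{t'}-\w^t}\le4(1-\mu)\eta L\tau_{max}A_2 .
\]
The same bound holds for each of the $B-r$ clean buffers, so stability gives $\rms{\G^t-\G_{syn}^t}\le4\theta A_2$. Since $\theta<3/4$, we get $\rms{\G^t}\le A_2+4\theta A_2\le4A_2$. By induction, both estimates hold for all $t$.

Definition~\ref{def:eff} and Assumption~\ref{as:grad} now give
\[
\E[\nabla F(\w^t)^\top\G^t]\ge\E\|\nabla F(\w^t)\|^2-A_1-4\theta DA_2 .
\]
Assumption~\ref{as:smooth} gives $\eta\nabla F(\w^t)^\top\G^t\le F(\w^t)-F(\w^{t+1})+\frac{\eta^2L}2\|\G^t\|^2$. Sum this over $t<T$, use $F(\w^T)\ge F^*$, take expectations, and divide by $\eta T$.
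\end{proof}

\subsection{Example for Remark~\ref{rem:eta}}\label{app:eta}
Take $d=1$, $B=3$, $q=r=1$, the median, and $3T$ loyal workers. Let every loss equal $F(w)=\sin(Lw)/L$ with $L=T^{-2}$. Put $w^0=0$, $\tau_{max}=T$ and $\eta=1/(L\sqrt T)$. Then $\sigma=\kappa=0$, $D=\tilde D=1$, and $L[F(w^0)-F^*]=1$ with $F^*=-1/L$. So the right-hand side of~\eqref{eq:main} tends to $0$ as $T\to\infty$.

At each iteration, let three new workers fill the three buffers with gradients computed at $w^0$. Every aggregate then equals $1$, and $S_T=\frac1T\sum_{t<T}\cos^2(t/\sqrt T)\to\frac12$. Hence~\eqref{eq:main} cannot hold with constants depending only on $\beta$ and $c$ when $\eta$ is unbounded.

\end{document}
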